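# Conditions Under Which Convergence of Truncated ORTHODIR Implies Simplification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Theorems of Faber and Manteuffel and of Joubert and Young identify the matrices for which the generalized conjugate-gradient algorithms ORTHODIR, ORTHOMIN, and ORTHORES can be truncated without changing their iterates. We ask when truncated ORTHODIR merely converges for every initial guess. In two settings it does so only if the truncation changes nothing. The first covers almost every complex matrix, for any fixed definite form. The second covers every class of matrices with Hermitian positive definite forms, provided that the class is closed under direct sums and its eigenvalues have a finite limit point. Truncated ORTHOMIN and ORTHORES obey no such restriction. For the minimum-residual version of truncated ORTHODIR we also exhibit open sets of problems, with matrices arbitrarily near the identity, on which the residuals stay bounded away from zero.

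## 1. INTRODUCTION

Consider the linear system

$$Au=b, \tag{1.1}$$

where $A$ is a nonsingular complex matrix of order $N$. The algorithms ORTHODIR, ORTHOMIN, and ORTHORES of Young and Jea [13] depend on an auxiliary matrix $Z$ and on $H=ZA$. We call $H$ *definite* if $(x,Hx)\ne0$ for all $x\neq 0$, and we abbreviate "Hermitian positive definite" to HPD. Each algorithm uses all earlier vectors and is therefore truncated in practice. It *simplifies* if the truncation leaves the iterates unchanged for every initial guess.

Faber and Manteuffel [6, 7] characterized the simplification of ORTHODIR; see also [10]. Joubert and Young [9] proved that, for definite $Z$ and $H$ and apart from matrices with a minimal polynomial of low degree, all three algorithms simplify for the same matrices. They also remarked that when simplification does not occur, truncated ORTHODIR often performs much worse in experiments than the other two.

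This suggests the question studied here. *For which matrices does truncated ORTHODIR converge, however slowly, for every initial guess?*

For ORTHOMIN with $Z=A^*$, Eisenstat, Elman, and Schultz [4] showed that every truncation converges when $A+A^*$ is HPD. It has long been known that truncated ORTHODIR lacks this guarantee; see Saad and Schultz [11]. Chronopoulos and Kincaid [2] obtained convergence for a different truncation, and Vecharynski and Knyazev [12] describe the behavior of the shortest truncations as unclear. We know of no earlier characterization of the convergent cases. The limiting behavior of *restarted* methods has been studied from Akaike [1] to the recent papers [5, 3]. We borrow from that work the idea of following directions that approach a small invariant subspace.

Our answer is that, in the settings below, the hypothesis of simplification in the Faber–Manteuffel theorem can be weakened to convergence. Section 2 contains the definitions. In Section 3 we derive a necessary condition on the eigenvectors, valid for every definite $H$. It shows that for almost every $A$, convergence for all initial guesses requires keeping $N-1$ directions.

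That condition says nothing about normal matrices, for which Section 4 develops a second cause of failure. The two are combined in Section 5 to give the main result. For HPD forms, convergence and simplification are equivalent on every class that is closed under direct sums and whose eigenvalues have a finite limit point. They are also equivalent for a single bounded invertible Hilbert space operator which has complete root vectors and satisfies no polynomial equation.

In Section 6 we take $Z=A^*$ and show that failure occurs on open sets arbitrarily near the identity, where the other two truncated methods converge rapidly. Section 7 gives examples, one of which shows that the equivalence does not hold for every individual matrix. Exact arithmetic is assumed throughout.

## 2. TRUNCATED ORTHODIR

Let $H$ be definite, and put $(x,y)=x^*y$ and $\langle x,y\rangle=(x,Hy)$. The iterates, residuals, and errors are $u_n$, $r_n=b-Au_n$, and $e_n=A^{-1}r_n$. For $s\ge1$, the directions of ORTHODIR($s$) are

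$$q_0=r_0,\qquad q_n=Aq_{n-1}+\sum_{i=\max(0,n-s)}^{n-1}\beta_{n,i}q_i, \tag{2.1}$$

where the coefficients make $\langle q_i,q_n\rangle=0$ for the indices $i$ in the sum. The iterates are

$$u_{n+1}=u_n+\hat\lambda_nq_n,\qquad \hat\lambda_n=\frac{(q_n,Zr_n)}{\langle q_n,q_n\rangle}=\frac{\langle q_n,e_n\rangle}{\langle q_n,q_n\rangle}. \tag{2.2}$$

The method *converges for* $r_0$ if it reaches $r_n=0$, or if no $q_n$ vanishes and $r_n\to0$. Otherwise it *fails*. We write $A\in\mathrm{CV}(s,H)$ if it converges for every $r_0$. As in [9], we write $A\in\mathrm{OD}(s,H)$ if it simplifies.

We have $q_n=\phi_n(A)r_0$ and $r_n=R_n(A)r_0$, where

$$\phi_0=R_0=1,\qquad \phi_n=z\phi_{n-1}+\sum_{i=\max(0,n-s)}^{n-1}\beta_{n,i}\phi_i,\qquad R_{n+1}=R_n-\hat\lambda_nz\phi_n. \tag{2.3}$$

Thus convergence for every $r_0$ is inherited by restrictions to invariant subspaces. Replacing $A$ by $\alpha A+\beta I$ with $\alpha\neq0$, while $r_0$ and $H$ are kept fixed, multiplies $q_n$ by $\alpha^n$.

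If $H$ is HPD, we may pass to orthonormal coordinates and take $H=I$. With $\hat q_n=q_n/\|q_n\|$ we then have

$$e_{n+1}=e_n-(\hat q_n,e_n)\hat q_n,\qquad \|e_{n+1}\|\le\|e_n\|. \tag{2.4}$$

Let $A^\dagger=(HAH^{-1})^*$, so that $\langle x,Ay\rangle=\langle A^\dagger x,y\rangle$. The matrix $A$ is *$H$-normal* if it commutes with $A^\dagger$. In that case $n(A)$ is the least degree of a polynomial $P$ with $A^\dagger=P(A)$. Let $\bar d(A)$ be the degree of the minimal polynomial of $A$, and $d(x,A)$ the degree of the minimal polynomial of a vector $x$. We use the following result of [6, 7], in the form stated in [9, Theorem 2.1].

**THEOREM 2.1.** *For definite $H$, $A\in\mathrm{OD}(s,H)$ if and only if $\bar d(A)\le s+1$, or $A$ is $H$-normal with $n(A)\le s-1$.*

Since the untruncated method terminates at the solution, $\mathrm{OD}(s,H)\subseteq\mathrm{CV}(s,H)$.

## 3. A NECESSARY CONDITION ON THE EIGENVECTORS

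By (2.3), a common zero of $s$ consecutive polynomials $\phi_n$ is a zero of all later ones. We arrange for such a zero to be an eigenvalue. The moment equations used for this purpose are those associated with polynomial numerical hulls [8].

**THEOREM 3.1.** *Let $H$ be definite, and let $v$ be an eigenvector of $A$ with $d(v,A^\dagger)\ge s+2$. Then ORTHODIR($s$) fails for some $r_0$ in every neighborhood of $v$. If $A$, $H$, and $v$ are real, then $r_0$ can be taken real.*

*Proof.* Let $Av=\lambda v$, and define $F=(F_0,\dots,F_s)$ by

$$F_k(x)=\langle x,A^{k-1}(A-\lambda I)x\rangle .$$

Then $F(v)=0$, and the derivative of $F_k$ at $v$ is the linear functional $y\mapsto\langle v,A^{k-1}(A-\lambda I)y\rangle$. A linear dependence among these functionals would give a nonzero polynomial $g$ of degree at most $s+1$ with $\langle v,g(A)y\rangle=0$ for all $y$. This would imply $d(v,A^\dagger)\le s+1$.

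Hence the derivative of $F$ is surjective. It follows that arbitrarily near $v$ there is an $x$, real in the real case, with

$$F_0(x)\ne0,\qquad F_1(x)=\dots=F_s(x)=0.$$

Take $r_0=x$. The last $s$ equations give $\langle x,f(A)x\rangle=f(\lambda)\langle x,x\rangle$ for all polynomials $f$ of degree at most $s$. For $1\le n\le s$ the condition $\langle q_0,q_n\rangle=0$ therefore gives $\phi_n(\lambda)=0$. By (2.3), for as long as the iteration is defined,

$$\phi_n(\lambda)=0,\qquad R_n(\lambda)=1-\lambda\hat\lambda_0=\frac{F_0(x)}{\langle x,x\rangle}\neq 0\qquad(n\ge1).$$

For $x$ near $v$, the component of $x$ in the root subspace of $\lambda$ is nonzero. So the minimal polynomial of $x$ has the form $(z-\lambda)h(z)$. Then $h(A)r_n=R_n(\lambda)h(A)x$ is a nonzero vector independent of $n\ge1$, and the method fails. ∎

**COROLLARY 3.2.** *Let $H$ be definite and $A\in\mathrm{CV}(s,H)$.*

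(a) *For each eigenvector $v$, at most $s+1$ eigenvalues have an eigenvector $w$ with $\langle v,w\rangle\ne0$.*

(b) *No Jordan block of $A$ has order greater than $s+1$.*

*Proof.* By Theorem 3.1 there is a polynomial $g\ne0$ of degree at most $s+1$ with $\langle v,g(A)y\rangle=0$ for all $y$. Taking $y=w$ proves (a).

For (b), let $v=(A-\lambda I)^{k-1}y$ be an eigenvector for $\lambda$. If $g$ vanished at $\lambda$ to an order $j$ with $0\le j<k$, then $g(A)(A-\lambda I)^{k-1-j}y$ would be a nonzero multiple of $v$. This contradicts $\langle v,v\rangle\ne0$. Thus $k\le s+1$. ∎

**THEOREM 3.3.** *Let $H$ be definite. Suppose that $A$ has $N$ distinct eigenvalues and an eigenvector $v$ with $\langle v,w\rangle\ne0$ for every eigenvector $w$. Then*

$$A\in\mathrm{CV}(s,H)\iff A\in\mathrm{OD}(s,H)\iff s\ge N-1 .$$

*For fixed $H$, and also for $H=A^*A$, the hypothesis holds for almost every $A\in\mathbb C^{N\times N}$. For $H=A$ it holds for almost every definite $A$.*

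*Proof.* The equivalences follow from Corollary 3.2(a) and Theorem 2.1.

Write $A=T\Lambda T^{-1}$, where $T$ has columns $v_j$ and $\Lambda$ is diagonal with distinct nonzero entries. For $H=A^*A$ or $H=A$, the number $\langle v_1,v_j\rangle$ is a nonzero multiple of $(v_1,v_j)$. In all three cases, therefore, $\langle v_1,v_j\rangle=0$ is a nontrivial real polynomial condition on $T$. The map $(T,\Lambda)\mapsto A$ is a submersion onto a set of full measure, and the preimage of the exceptional set is null. Hence the exceptional set is null. ∎

## 4. PERIODIC DIRECTIONS

In this section $H=I$. Let $V$ be an invariant subspace of dimension $s+1$, and let $\chi$ be the characteristic polynomial of $A|_V$. Let $x\in V$ be *cyclic*, meaning that $d(x,A)=s+1$. For $r_0=x$, the vectors $q_0,\dots,q_s$ form an orthogonal basis of $V$. Define

$$c=c(x)=\frac{(x,Aq_s)}{(x,x)}. \tag{4.1}$$

**LEMMA 4.1.** *Suppose $c\ne0$. For $0\le j\le s$, the recurrence (2.1) produces $q_{s+1+j}$ as $\phi_j(A)q_{s+1}$, with zero coefficients on vectors preceding $q_{s+1}$. Moreover,*

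$$q_{s+1+j}=cq_j,\qquad \phi_{s+1+j}=(\chi+c)\phi_j .$$

*Proof.* Removing from $Aq_s$ its components along $q_1,\dots,q_s$ leaves $cq_0$. Thus $\phi_{s+1}-c$ is monic of degree $s+1$ and annihilates $x$, so it equals $\chi$.

For $j\geq1$, by induction, $q_{s+1+j}$ is obtained by orthogonalizing $cAq_{j-1}$ against $q_{j+1},\dots,q_s,cq_0,\dots,cq_{j-1}$. Since $Aq_{j-1}\in\operatorname{span}\{q_0,\dots,q_j\}$, the coefficients of $q_{j+1},\dots,q_s$ vanish. The others are those of step $j$. ∎

Let $\pi$ be the orthogonal projector onto $V^\perp$, and let $\tilde A=\pi A|_{V^\perp}$, so that $\pi A=\tilde A\pi$. We call $(V,x)$ *attracting* if $V\neq\mathbb C^N$, $c\ne0$, and

$$|1+\chi(\mu)/c|<1 \tag{4.2}$$

for every eigenvalue $\mu$ of $\tilde A$. A *frame* is an $N\times s$ matrix with orthonormal columns. Let $Y^0=(\hat q_0,\dots,\hat q_{s-1})$ be the frame generated by $x$.

**LEMMA 4.2.** *Let $(V,x)$ be attracting. There are a neighborhood $\mathcal U$ of $Y^0$ and a constant $C$ with the following property. If in some run of the method $Y=(\hat q_m,\dots,\hat q_{m+s-1})$ lies in $\mathcal U$, after unimodular scaling of its columns, then no later direction vanishes and*

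$$\sum_{n\ge m}\|\pi\hat q_n\|\le C\|\pi Y\| .$$

*The same $\mathcal U$ and $C$ serve for all matrices sufficiently near $A$ that leave $V$ invariant.*

*Proof.* Starting from a frame $Y=(y_1,\dots,y_s)$, perform $s+1$ steps of (2.1) to obtain $y_{s+1},\dots,y_{2s+1}$. Let $\Psi(Y)$ have as its $i$th column the unit multiple of $y_{s+1+i}$ whose inner product with $y_i$ is positive. By Lemma 4.1, $\Psi$ is defined and smooth near $Y^0$.

If the columns of $Y$ lie in $V$, each new vector spans the orthogonal complement in $V$ of its $s$ predecessors. Hence $\Psi(Y)=Y$. Any frame near $Y^0$ is within $O(\|\pi Y\|)$ of such a frame, so

$$\|\Psi(Y)-Y\|\le C_1\|\pi Y\|. \tag{4.3}$$

Each new vector has the form $\sum_jp_j(A)y_j$, where the polynomials $p_j$ are supplied by the recurrence and have coefficients continuous in $Y$. Its projection is therefore $O(\|\pi Y\|)$. Replacing $A$ by $\tilde A$ in these formulas gives

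$$\pi\Psi(Y)=L(Y)[\pi Y],$$

where $L(Y)$ is a linear map on $(V^\perp)^s$ that depends continuously on $Y$.

By Lemma 4.1, the range of $L(Y^0)$ lies in the subspace of tuples

$$\bigl(\phi_j(\tilde A)\xi/\|q_j\|\bigr)_{j=0}^{s-1},\qquad \xi\in V^\perp ,$$

where $\phi_j$ and $q_j$ belong to the run from $x$. On this subspace $L(Y^0)$ acts by $\xi\mapsto(I+\chi(\tilde A)/c)\xi$. Thus its spectral radius is less than one. In a suitable norm $|\cdot|$ we have $|L(Y)|\le\gamma<1$ on a neighborhood of $Y^0$.

While the frames $\Psi^k(Y)$ remain in that neighborhood, this bound and (4.3) give

$$|\pi\Psi^k(Y)|\le\gamma^k|\pi Y|,\qquad \|\Psi^{k+1}(Y)-Y\|\le C_2\|\pi Y\| .$$

Since $\|\pi Y\|\le\|Y-Y^0\|$, they remain there for all $k$ if $\mathcal U$ is small. Summing the geometric series proves the bound. Finally, $\Psi$ is jointly smooth and $L$ is jointly continuous in $A$ and $Y$, which gives the last assertion. ∎

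**LEMMA 4.3.** *If $(V,x)$ is attracting, then ORTHODIR($s$) fails for every $r_0\notin V$ sufficiently close to $x$.*

*Proof.* Put $\eta=\|\pi r_0\|>0$. The initial frame $Y$ is near $Y^0$, and $\|\pi Y\|=O(\eta)$.

Near $x$, both $R_{s+1}$ and $e_{s+1}$ depend smoothly on $r_0$. When $r_0\in V$, the first $s+1$ directions are an orthogonal basis of $V$, so $e_{s+1}=0$. Consequently $\|e_{s+1}\|=O(\eta)$, and $R_{s+1}=\chi/\chi(0)$ when $r_0=x$.

By (4.2), $\chi(\tilde A)$ is nonsingular. Therefore

$$\|\pi e_{s+1}\|=\|\tilde A^{-1}R_{s+1}(\tilde A)\pi r_0\|\ge C_3\eta$$

for some $C_3>0$. On the other hand, (2.4) and Lemma 4.2 give, uniformly in $n>s$,

$$\|\pi e_n-\pi e_{s+1}\|\le\|e_{s+1}\|\sum_k\|\pi\hat q_k\|=O(\eta^2).$$

For small $\eta$ the errors stay bounded away from zero. ∎

We call $(V,x,\mu)$ a *trap* if $c\neq0$ and $\mu$ is an eigenvalue of $A$ satisfying (4.2). An eigenvector $w$ for $\mu$ then lies outside $V$, because $\chi(\mu)\ne0$. Applying Lemma 4.3 on $V+\operatorname{span}\{w\}$ gives the following.

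**COROLLARY 4.4.** *A matrix in $\mathrm{CV}(s,I)$ has no trap.*

The definition of a trap makes sense for singular matrices as well. It is invariant under $A\mapsto\alpha A+\beta I$, since $c$ and $\chi(\mu)$ are both multiplied by $\alpha^{s+1}$.

We need two facts about $c$. Square brackets denote divided differences.

**LEMMA 4.5.** *If $A|_V$ is normal with eigenvalues $z_0,\dots,z_s$, then $\bar c$ is a positive multiple of $\bar z[z_0,\dots,z_s]$.*

*Proof.* Let $g$ be the polynomial of degree at most $s$ that interpolates $\bar z$ at these points. Then $g(A|_V)=(A|_V)^*$, so

$$\bar c\,\|x\|^2=(q_s,g(A)x)=\bar z[z_0,\dots,z_s]\,\|q_s\|^2 .\qquad ∎$$

**LEMMA 4.6.** *Suppose that $A|_V$ is nonderogatory, has real eigenvalues, and is not Hermitian. Suppose also that $A$ is Hermitian, with distinct eigenvalues, on an invariant subspace $V_0\subset V$ of dimension $s$. Then $\operatorname{Re}c(x)$ takes both signs as $x$ ranges over the cyclic vectors of $V$.*

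*Proof.* Let $\nu_0\in V$ be a unit normal to $V_0$. The number $(\nu_0,A\nu_0)$ is an eigenvalue and hence real. Since $A|_V$ is not Hermitian, $A\nu_0$ must have a nonzero component in $V_0$. We can therefore choose $y\in V_0$ with $d(y,A)=s$ and $(y,A\nu_0)\ne0$.

Let $x_1$ be cyclic in $V$, and put $x=y+\epsilon x_1$ with $\epsilon\in\mathbb C$. In coordinates on $V$, the determinant

$$D(\epsilon)=\det(x,Ax,\dots,A^sx)$$

is a polynomial of degree $s+1$ that vanishes at $0$. Thus $x$ is cyclic for small $\epsilon\ne0$.

Let $\nu(\epsilon)\in V$ be a continuous unit normal to $x,\dots,A^{s-1}x$, with $\nu(0)=\nu_0$. Then $q_s=(\nu,A^sx)\nu$, and so

$$c(x)=D(\epsilon)\,\frac{(x,A\nu)}{\|x\|^2\det(x,\dots,A^{s-1}x,\nu)} .$$

The quotient has a nonzero limit at $\epsilon=0$. Hence $c(x)=\epsilon^k(a+o(1))$ with $k\ge1$ and $a\ne0$. The lemma follows on varying $\arg\epsilon$. ∎

## 5. CONDITIONS FOR CONVERGENCE

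Let $X$ be a complex inner product space, not necessarily complete. An operator on $X$ is *locally finite* if each vector lies in an invariant subspace of finite dimension. For an injective, locally finite operator, every run of (2.1)–(2.2), with the inner product of $X$ as the form, is a run for a nonsingular matrix.

**THEOREM 5.1.** *Let $A$ be injective and locally finite, and suppose that its eigenvalues have a finite limit point. Then ORTHODIR($s$) converges for every $r_0\in X$ if and only if $s\ge2$ and $A=\alpha S+\beta I$ for some scalars $\alpha,\beta$ and some symmetric operator $S$.*

*Proof.* Under the stated condition, every finite-dimensional restriction of $A$ is normal with $n(A)\le1$. Sufficiency thus follows from Theorem 2.1. Assume now that the method always converges.

(1) *Normalization.* By Corollary 3.2(a), applied to finite-dimensional restrictions, each eigenvector is orthogonal to the eigenspaces of all but at most $s+1$ eigenvalues.

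Let $\lambda_*$ be a limit point of the eigenvalues. We can choose inductively orthonormal eigenvectors $f_1,f_2,\dots$ whose eigenvalues $z_k\ne\lambda_*$ are distinct and tend to $\lambda_*$. Passing to a subsequence, we arrange that

$$\frac{z_{k+1}-\lambda_*}{z_k-\lambda_*}\to0,\qquad \frac{z_k-\lambda_*}{|z_k-\lambda_*|}\to\theta .$$

From here on we use only the orthogonality just noted and the absence of traps. Both are preserved when $A$ is replaced by $(A-\lambda_*I)/\theta$. After this replacement, $A$ may be singular, and

$$z_k\to0,\qquad \frac{z_k}{|z_k|}\to1,\qquad z_k-z_{k+1}=\delta_k(1+o(1)),\quad 0<\delta_k\to0. \tag{5.1}$$

We must show that $s\ge2$ and that the new $A$ is symmetric.

(2) *Claim:* Let $W$ be an invariant subspace of dimension $s$ on which $A$ is nonsingular and nonderogatory, with characteristic polynomial $\omega$. Let $M=A|_W\oplus0$ act on the orthogonal sum $W\oplus\mathbb C$. For every cyclic vector $x$ of $M$, the number $c$ in (4.1), computed for $M$, satisfies

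$$\operatorname{Re}\bigl(\omega(0)\bar c\bigr)=0. \tag{5.2}$$

*Proof:* By Bessel's inequality, the projection of $f_k$ onto $W$ tends to zero. For large $k$, identify $V_k=W+\operatorname{span}\{f_k\}$ isometrically with $W\oplus\mathbb C$, using the normalized component of $f_k$ orthogonal to $W$. Then $A|_{V_k}\to M$. Thus $x$ is cyclic in $V_k$ for large $k$, and the corresponding numbers $c_k$ tend to $c$.

Suppose that (5.2) is false. The characteristic polynomial on $V_k$ is $\omega(z)(z-z_k)$. For the triples $(V_k,x,z_{k+1})$ and $(V_{k+1},x,z_k)$, the expressions inside the modulus in (4.2) are, respectively,

$$1-\delta_k\bigl(\omega(0)/c+o(1)\bigr),\qquad 1+\delta_k\bigl(\omega(0)/c+o(1)\bigr).$$

Since $\operatorname{Re}(\omega(0)/c)\ne0$, one of the triples is a trap for large $k$. This is a contradiction.

(3) *Claim:* $s\ge2$, and every eigenvalue is real.

*Proof:* Let $\zeta\ne0$ be an eigenvalue with eigenvector $v$. Choose $k_0$ so that $f_k\perp v$ and $z_k\ne\zeta$ for $k\ge k_0$, and put $\Sigma=\{\zeta\}\cup\{z_k:k\ge k_0\}$.

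Given distinct $\zeta_1,\dots,\zeta_s\in\Sigma$, let $W$ be the span of the corresponding orthogonal eigenvectors. Let $p$ be the polynomial of degree less than $s$ that interpolates $\bar z$ at these points. Newton's remainder formula gives

$$\omega(0)\,\bar z[0,\zeta_1,\dots,\zeta_s]=-p(0).$$

By (5.2) and Lemma 4.5, $\operatorname{Re}p(0)=0$.

For $s=1$ this says that $\operatorname{Re}z_k=0$ for $k\geq k_0$, contrary to (5.1). For $s\ge2$, Lemma A.1 of Appendix A shows that $\Sigma$ lies on a line through the origin. By (5.1) that line is the real axis.

(4) *Claim:* $A$ is symmetric.

*Proof:* If not, some finite-dimensional restriction is not Hermitian. Its eigenvalues are real, so it has either a Jordan chain of length two or two nonorthogonal eigenvectors with different eigenvalues. In either case we obtain a two-dimensional invariant subspace $U$ on which $A$ is nonderogatory and not Hermitian.

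Let $v\in U$ be an eigenvector. Choose $g_1,\dots,g_{s-1}$ from the $f_k$ so that they are orthogonal to $v$ and their eigenvalues differ from those of $A|_U$.

Suppose first that $A|_U$ is nonsingular. Take $W=U+\operatorname{span}\{g_1,\dots,g_{s-2}\}$ in step (2). Lemma 4.6 applies to $M$, with $V_0=\operatorname{span}\{v,g_1,\dots,g_{s-2}\}\oplus\mathbb C$. It gives a cyclic vector with $\operatorname{Re}c\ne0$. Since $\omega(0)$ is real and nonzero, this contradicts (5.2).

Suppose next that $A|_U$ is singular. Take $V=U+\operatorname{span}\{g_1,\dots,g_{s-1}\}$ and $V_0=\operatorname{span}\{v,g_1,\dots,g_{s-1}\}$. Lemma 4.6 gives cyclic vectors $x_+$ and $x_-$ for which $\operatorname{Re}c$ has opposite signs. The numbers $\chi(z_k)$ are real, are nonzero for large $k$, and tend to $\chi(0)=0$. Hence one of $(V,x_\pm,z_k)$ is a trap for large $k$, again a contradiction. ∎

**THEOREM 5.2.** *Let $\mathcal C$ be a class of pairs $(A,H)$ of arbitrary orders, with $A$ nonsingular and $H$ HPD. Suppose that $\mathcal C$ is closed under direct sums and that the eigenvalues of its matrices $A$ have a finite limit point. The following are equivalent:*

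(1) *$A\in\mathrm{CV}(s,H)$ for every $(A,H)\in\mathcal C$.*

(2) *$A\in\mathrm{OD}(s,H)$ for every $(A,H)\in\mathcal C$.*

(3) *$s\ge2$, every $A$ is $H$-normal, and a single straight line contains the eigenvalues of all the $A$.*

*Proof.* Theorem 2.1 gives (3)⇒(2), and (2)⇒(1) was noted in Section 2. For (1)⇒(3), apply Theorem 5.1 to the algebraic orthogonal direct sum of all members of $\mathcal C$. Each vector lies in a finite direct sum, which belongs to $\mathcal C$. ∎

**THEOREM 5.3.** *Let $A$ be a bounded operator with bounded inverse on a complex Hilbert space. Suppose that its root vectors span a dense subspace and that no nonzero polynomial annihilates $A$. Then ORTHODIR($s$), taken in the given inner product, converges for every $r_0$ if and only if $s\ge2$ and $A$ is normal with spectrum on a straight line.*

*Proof.* Suppose that the method always converges, and let $X$ be the span of the root vectors. By Corollary 3.2(b), Jordan chains have length at most $s+1$. If there were only finitely many eigenvalues, a nonzero polynomial in $A$ would vanish on $X$ and hence everywhere. So the eigenvalues form a bounded infinite set, and Theorem 5.1 applies on $X$. The conclusion extends to the whole space by density.

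Conversely, the stated condition makes $A^*$ a polynomial of degree one in $A$. Then all the directions are mutually orthogonal, and the method minimizes the error over successive Krylov spaces. By the Weierstrass theorem, $A^{-1}$ is a norm limit of polynomials in $A$. Hence $e_n\to0$. ∎

## 6. MATRICES NEAR THE IDENTITY

We now take $Z=A^*$ and use Euclidean norms. The vectors $y_n=Aq_n$ satisfy (2.1) for the Euclidean inner product, with $y_0=Ar_0$. Also,

$$r_{n+1}=r_n-(\hat y_n,r_n)\hat y_n,\qquad \hat y_n=y_n/\|y_n\|.$$

Suppose that $\|A-I\|\le\rho<1$. The first $s+1$ steps are those of the full method, so $\|r_n\|\le\rho^{s+1}\|r_0\|$ for $n\ge s+1$. The next theorem shows that in the worst case all the remaining steps together improve this bound by at most a factor independent of $s$.

**THEOREM 6.1.** *Let $0<\rho<1$ and $\tau=\frac13\rho^{s+1}\sqrt{1-\rho^2}$. Consider the property that ORTHODIR($s$), with $Z=A^*$, never breaks down and satisfies*

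$$\|r_n\|\ge\tau\|r_0\|\quad\text{for all }n. \tag{6.1}$$

(a) *For every $N\ge s+2$, the property holds on a nonempty open set of pairs $(A,r_0)$ with $\|A-I\|<\rho$.*

(b) *There are real normal matrices $A_N$ of order $N$, with $\|A_N-I\|=\rho$ and only $s+2$ distinct eigenvalues, for which the property holds with probability tending to one as $N\to\infty$, when $r_0$ is a real standard Gaussian vector.*

*Proof.* Let $f_0,\dots,f_s,v$ be real orthonormal vectors, and let $V=\operatorname{span}\{f_0,\dots,f_s\}$. Let $B$ permute the $f_j$ cyclically, with $Bf_j=f_{j+1}$ and $Bf_s=f_0$, and let $B$ vanish on $V^\perp$. Put

$$A=I-\rho B,\qquad y_0=\sqrt{1-t}\,v+\sqrt t\,f_0,\qquad t=\tfrac23,\qquad \sigma=\rho^{s+1}.$$

Then

$$r_0=\sqrt{1-t}\,v+\frac{\sqrt t}{1-\sigma}\sum_{j=0}^s\rho^jf_j,\qquad \pi r_1=-\frac{t\sqrt{1-t}\,\sigma}{1-\sigma}\,v .$$

Since $(1-\sigma)^2\|r_0\|^2\le(1-\rho^2)^{-1}$ and $t\sqrt{1-t}>\frac13$, we have

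$$\|\pi r_1\|>\tau\|r_0\|. \tag{6.2}$$

The vectors $\hat y_1,\dots,\hat y_s$ are, up to sign, $f_1,\dots,f_s$. This is the frame generated by $x=f_1$. For $B$ we have $\chi(z)=z^{s+1}-1$, $c=1$, and $\mu=0$, so the left side of (4.2) is zero. Thus $(V,f_1)$ is attracting for $B$, and hence for $A$.

Now perturb $(A,r_0)$. Since $V$ is a spectral subspace, it moves continuously, and a unitary change of coordinates near $I$ returns it to its original position. By Lemma 4.2, no direction vanishes, and $\sum_{n\ge1}\|\pi\hat y_n\|$ tends to zero with the perturbation. Moreover,

$$\|\pi r_n-\pi r_1\|\le\|r_0\|\sum_{k\ge1}\|\pi\hat y_k\| .$$

By (6.2), the property holds throughout a neighborhood of $(A,r_0)$. This neighborhood meets the open set $\|A-I\|<\rho$, which proves (a).

For a normal matrix, the norms of the residuals and directions depend only on the eigenvalues and on the norms of the spectral components of $r_0$. Let $w_j>0$ be the squared norms of the spectral components of $r_0/\|r_0\|$ in the example of order $s+2$. Conjugate eigenvalues have equal $w_j$. We can therefore choose real normal matrices $A_N$ with the same eigenvalues and with multiplicities $m_j$ satisfying $m_j/N\to w_j$.

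By the law of large numbers, the corresponding weights of a Gaussian vector tend in probability to the $w_j$. Part (b) follows from the neighborhood just found. ∎

The other two truncated methods behave quite differently. For ORTHOMIN($s$), the minimization property of [4] gives

$$\|r_{n+1}\|\le\|(I-A)r_n\|\le\rho\|r_n\| .$$

For ORTHORES($s$), Appendix B proves convergence whenever $\rho\le1/(10(s+1))$. Thus both converge on the class of all pairs $(A,A^*A)$ with $\|A-I\|\le1/(10(s+1))$. This class satisfies the hypotheses of Theorem 5.2 but not its condition (3). So the theorem has no counterpart for either method.

## 7. SPECIAL CASES

### Convection–Diffusion

Let $A=\operatorname{tridiag}(-1-\epsilon,\,2,\,-1+\epsilon)$ with $0<\epsilon<1$. Its symmetric part is positive definite, and its eigenvalues are real and distinct. Put $t=(1+\epsilon)/(1-\epsilon)$ and $\theta_j=j\pi/(N+1)$. The eigenvectors are $v_j=(t^{k/2}\sin k\theta_j)_{k=1}^N$. Summing geometric series gives

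$$(v_j,v_l)=\frac{t(1-t^2)\bigl(1-(-1)^{j+l}t^{N+1}\bigr)\sin\theta_j\sin\theta_l}{|1-te^{i(\theta_j+\theta_l)}|^2\,|1-te^{i(\theta_j-\theta_l)}|^2}\ne0 .$$

Theorems 3.1 and 3.3 apply with $Z=I$ and with $Z=A^*$. However weak the convection, ORTHODIR($s$) fails for some real $r_0$ whenever $s\le N-2$.

### Shifted Unitary Matrices

Fix $0<\rho<1$, and consider all matrices $A=I+\rho U$ with $U$ unitary, taking $H=A^*A$. This class satisfies the hypotheses of Theorem 5.2, and its eigenvalues fill a circle. Hence no fixed $s$ gives convergence on the whole class, although all its members are normal and definite.

### An Exceptional Matrix

Let $s=1$ and $H=I$, and let $A=B=\operatorname{diag}(1,\omega,\omega^2)$ with $\omega=e^{2\pi i/3}$. By Theorem 2.1, $A\notin\mathrm{OD}(1,I)$. We show that $A\in\mathrm{CV}(1,I)$.

If $r_0$ has a zero entry, the method terminates within two steps. Otherwise put $m_n=(\hat q_n,B\hat q_n)$. Then $|m_n|<1$ and

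$$\hat q_{n+1}=\frac{(B-m_nI)\hat q_n}{\sqrt{1-|m_n|^2}} .$$

At each step the product of the squared moduli of the three entries is multiplied by

$$\frac{|1-m_n^3|^2}{(1-|m_n|^2)^3}\ge\frac1{1-|m_n|^2}.$$

This product is positive and bounded, so $m_n\to0$. It follows that $\hat q_{n+1}-B\hat q_n\to0$ and $(\hat q_n,B^2\hat q_n)=\bar m_n\to0$. Three consecutive directions are therefore asymptotically an orthonormal basis, and (2.4) gives $e_n\to0$.

The same argument applies to direct sums of copies of $A$, since only the norms of the spectral components matter. Thus the limit point hypothesis in Theorem 5.2 cannot simply be omitted, nor can the eigenvector hypothesis in Theorem 3.3. We have not classified all the individual exceptional matrices. Corollaries 3.2 and 4.4 give necessary conditions on them.

## APPENDIX A. INTERPOLATION OF THE CONJUGATE FUNCTION

**LEMMA A.1.** *Let $s\ge2$, and let $\Sigma$ be a set of nonzero complex numbers having $0$ as a limit point. Suppose that $\operatorname{Re}p(0)=0$ whenever $p$ has degree less than $s$ and interpolates $\bar z$ at $s$ distinct points of $\Sigma$. Then $\Sigma$ lies on a line through the origin.*

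*Proof.* Put $T=\{1/z:z\in\Sigma\}$ and $f(t)=t^{s-1}/\bar t$. For nodes $1/t_1,\dots,1/t_s$, Lagrange's formula gives

$$p(0)=\sum_{j=1}^s\frac1{\bar t_j}\prod_{l\ne j}\frac{t_j}{t_j-t_l}=f[t_1,\dots,t_s].$$

So all divided differences of $f$ on $s$ points of $T$ are purely imaginary. Taking differences, we find that $(t_j-t_l)f[t_0,\dots,t_s]$ is purely imaginary for all $j,l$. Hence

$$f[t_0,\dots,t_s]=0\quad\text{unless }t_0,\dots,t_s\text{ are collinear}. \tag{A.1}$$

Suppose first that $T$ is not collinear. Choose $s+1$ of its points that include the vertices of a triangle. By (A.1), a polynomial $h$ of degree less than $s$ agrees with $f$ at these points. Any other $t\in T$ lies off the line through some two of the vertices. Applying (A.1) to $t$ and $s$ of the chosen points, including those two, gives $f(t)=h(t)$.

Thus $\bar z=g(z)$ on $\Sigma$, where $g(z)=z^{s-1}h(1/z)$ is a polynomial. As in [6], let $\bar g$ have the conjugate coefficients. Then $\bar g(g(z))=z$ on an infinite set, so $g$ has degree one. Since $0$ is a limit point, $g(0)=0$. Hence $\bar z/z$ is constant on $\Sigma$, as required.

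Suppose next that $T$ lies on a line $\bar t=at+b$. If $b=0$, we are done. Otherwise $f(t)=t^{s-1}/(at+b)$ on $T$, and

$$f[t_1,\dots,t_s]=\frac{b^{s-1}}{\bar t_1\cdots\bar t_s}.$$

These numbers are nonzero and purely imaginary. Changing one node at a time shows that the ratio of any two points of $T$ is real. Again $\Sigma$ lies on a line through the origin. ∎

## APPENDIX B. TRUNCATED ORTHORES NEAR THE IDENTITY

The residuals of ORTHORES($s$) are given in [9, Section 3] by

$$r_{n+1}=\Bigl(\sum_i\sigma_i\Bigr)^{-1}\Bigl(\sum_i\sigma_ir_i-Ar_n\Bigr),\qquad (r_i,Zr_{n+1})=0,$$

where $\max(0,n-s)\le i\le n$.

**LEMMA B.1.** *If $Z=A^*$ and $\|A-I\|\le\rho\le1/(10(s+1))$, then ORTHORES($s$) is defined until a residual vanishes, and $\|r_{n+1}\|\le\frac14\|r_n\|$.*

*Proof.* We use induction on $n$. Put $\hat r_i=r_i/\|r_i\|$ and $g=(A-I)r_n$.

The matrix $G=((\hat r_i,Z\hat r_j))$ is lower triangular, and its diagonal entries are within $\rho$ of one. For $i\ne j$ the orthogonality conditions give $|(\hat r_i,\hat r_j)|\le\rho$, so its other entries have modulus at most $2\rho$. Thus $\|G-I\|_1\le(2s+1)\rho$.

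We can therefore write $g=\sum_ib_i\hat r_i+g'$, with $(r_i,Zg')=0$ for each $i$ and

$$\sum_i|b_i|\le\frac{(s+1)(1+\rho)\rho}{1-(2s+1)\rho}\,\|r_n\|\le\frac17\|r_n\| .$$

By induction $\|r_i\|\ge\|r_n\|$. Hence $\sum_i\sigma_i=1+\sum_ib_i/\|r_i\|$ has modulus at least $6/7$. Finally,

$$\|r_{n+1}\|\le\tfrac76\|g'\|\le\tfrac76\bigl(\rho+\tfrac17\bigr)\|r_n\|\le\tfrac14\|r_n\|.\qquad ∎$$
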